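# The Level–Ratio Trade-off of the Sum-of-Squares Hierarchy for Gromov–Wasserstein on Ultrametric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Nguyen and Soh showed that level $r$ of a sum-of-squares hierarchy for the Gromov–Wasserstein problem defines a pseudo-metric $\Delta_{p,r}$, and proposed it as a computable substitute for the $L^p$ distortion distance $\Delta_p$. We compare the two on finite ultrametric spaces, where the first level is already a genuine metric. For uniformly weighted spaces of equal size at most $n$, we construct examples with $\Delta_p/\Delta_{p,r}\ge c\,(n/r)^{1-1/p}$ for all $1\le r\le n$ and $1\le p\le\infty$. For $\log^2 n\le r\le n$ we prove that this is the worst case up to a factor $n^{o(1)}$. The factor is polylogarithmic when $r$ is at least a fixed positive power of $n$. In particular, for every $p>1$ a constant-factor approximation requires a level linear in $n$. For $p=\infty$ the worst-case ratio is $\Theta(n/r)$ for all $1\le r\le n$, and the upper bound allows arbitrary weights.

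## 1 Introduction

Let $\mathbb X=(X,d_X,\mu_X)$ and $\mathbb Y=(Y,d_Y,\mu_Y)$ be finite metric spaces carrying probability measures of full support. For $1\le p<\infty$, their Gromov–Wasserstein (GW) or $L^p$ distortion distance [Mem11] is given by

$$
\Delta_p(\mathbb X,\mathbb Y)^p=\min_{\pi}\sum_{x,y,x',y'}|d_X(x,x')-d_Y(y,y')|^p\,\pi_{xy}\pi_{x'y'}, \tag{1}
$$

where $\pi$ ranges over the couplings of $\mu_X$ and $\mu_Y$. Computing it is NP-hard [BGP26].

**The sum-of-squares distances.** Tran, Nguyen and Soh [TNS25] apply the sum-of-squares (SOS) hierarchy to (1). Level $r$ yields a lower bound $\Delta_{p,r}\le\Delta_p$. They prove that $\Delta_{p,r}$ satisfies the triangle inequality, and that $\Delta_p^p-\Delta_{p,r}^p=O(1/r)$ for each fixed instance once $r\ge4|X||Y|$. To use $\Delta_{p,r}$ in place of $\Delta_p$, one would like the two to be comparable at much lower levels.

On general spaces they are not. There are non-isomorphic $n$-vertex graphs that $\Omega(n)$ levels of SOS cannot distinguish [OWWZ14]. Giving edges length 1 and non-edges length 2 produces spaces with $\Delta_{p,r}=0<\Delta_p$. This leaves open how well the hierarchy measures distance on a class whose members it does distinguish.

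**Ultrametric spaces.** A metric is an *ultrametric* if $d(x,x'')\le\max\{d(x,x'),d(x',x'')\}$. Finite ultrametric spaces are the dendrograms of hierarchical clustering. They are a favourable test case, since their isomorphism problem is that of rooted trees and, as we show, $\Delta_{p,1}$ separates them. For $n\ge2$, define

$$
R_p(n,r):=\sup\ \frac{\Delta_p(\mathbb X,\mathbb Y)}{\Delta_{p,r}(\mathbb X,\mathbb Y)},
$$

where the supremum is over non-isometric ultrametric spaces with $|X|=|Y|\le n$ and uniform measures. For $p=\infty$, both distances are defined as limits as $p\to\infty$.

### 1.1 Our contributions

Throughout, logarithms are in base 2, and $c,C$ denote positive absolute constants that may change from line to line.

Our first contribution is a family of dendrograms of depth three showing that

$$
R_p(n,r)\ \ge\ c\,(n/r)^{1-1/p}\qquad(1\le r\le n,\ \ 1\le p\le\infty);
$$

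see Theorem 3.1. The bound is trivial at $p=1$. At $p=2$ it says that every fixed level can be wrong by a factor of order $\sqrt n$.

Our second contribution is to show that the dependence on $n$, $r$ and $p$ is correct. For large $n$, Theorem 4.1 gives

$$
R_p(n,r)\ \le\ (n/r)^{1-1/p}\,(\log r)^{C\log n/\log r}\qquad(\log^2n\le r\le n,\ \ 1\le p\le\infty).
$$

The last factor is $n^{o(1)}$ throughout this range, and at most $(\log n)^{C/\gamma}$ when $r\ge n^\gamma$. The proof uses only linear consequences of the constraints. So in this range, semidefiniteness improves the worst-case ratio by at most that factor.

Our third contribution is the inequality $\Delta_\infty\le(1+4n/r)\Delta_{\infty,r}$, valid at every level for ultrametric spaces with at most $n$ points and arbitrary weights (Theorem 5.1). It gives $R_\infty(n,r)=\Theta(n/r)$ for $1\le r\le n$. It also shows that every $\Delta_{p,r}$ is a metric on finite ultrametric measure spaces.

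**Prior work.** First, semidefinite relaxations of GW were introduced in [VBBW16, CNKS23]. The additive rate in [TNS25] has since been superseded: the bounds announced in [BGH+26] give $O(\log^2r/r^2)$ for Schmüdgen-type hierarchies on any compact set. Their constants depend on the instance, so they do not bound $R_p(n,r)$.

Second, the closest lower bounds for hierarchies are those for robust graph isomorphism [OWWZ14, DGNN26]. They rest on pairs that the relaxation cannot tell apart, and ultrametric spaces contain no such pairs. Like [OWWZ14], we start from the SOS lower bound for random parity equations [Gri01, Sch08].

Third, the Gromov–Hausdorff distance between metric trees is NP-hard to approximate within a factor below 3, and it has an $O(n)$-approximation [AFNSW18]. The case $r=1$ of Theorem 5.1 is in the spirit of that algorithm. Ultrametric variants of the Gromov–Hausdorff and GW distances are studied in [MSW21, MMWW21], whereas we work with the ordinary distance (1). Our separation statement is a weighted analogue of the fact that fractional isomorphism determines trees [Tin86].

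Finally, the rounding borrows several standard devices: conditioning [BRS11], linearization around sampled pivots [AFK02, ACN08], shifted grids [HM85], heavy children [ST83], and cancellation of bijections [GM81].

## 2 Background

**The hierarchy.** A feasible point of level $r$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $\pi$ of degree at most $2r$ with the following properties.

- **(M1)** $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}$ vanishes on all multiples of the marginal equations within its degree.
- **(M2)** $\tilde{\mathbb E}[Mq^2]\ge0$ for every monomial $M$ and polynomial $q$ with $\deg(Mq^2)\le2r$.

The minimum of $\tilde{\mathbb E}$ applied to the objective of (1) is $\Delta_{p,r}^p$. This is the program (S-DGW-$r$) of [TNS25, Section 3], where it is shown to have the same value as level $2r$ of their Putinar-type hierarchy. The numbers $\tilde{\mathbb E}[\pi_{xy}\pi_{x'y'}]$ form a probability distribution. Hence $\Delta_{p,r}$ is non-decreasing in $p$, and $\Delta_{\infty,r}$ is well defined.

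**Conditioning.** A *positive functional of degree $d$* is a functional on polynomials of degree at most $d$ that satisfies (M1) and is non-negative on monomials. If it vanishes on a monomial, it vanishes on all multiples of that monomial, because $\sum\pi_{xy}=1$.

If $G$ has non-negative coefficients and $\tilde{\mathbb E}G>0$, then the *reweighting* $f\mapsto\tilde{\mathbb E}[Gf]/\tilde{\mathbb E}G$ is a positive functional of degree $d-\deg G$.

Given a list of $k\le d$ points of $X\sqcup Y$, we may *draw partners* for them. This means completing them to pairs $(x_i,y_i)$ with probability $\tilde{\mathbb E}\prod_i\pi_{x_iy_i}$, and reweighting by this monomial. By (M1), the probabilities sum to one, and the reweighted functional agrees on average with $\tilde{\mathbb E}$ in degrees up to $d-k$.

**Ultrametric spaces.** All balls are closed. Any two balls of an ultrametric space are nested or disjoint, so they form a rooted tree, and the points can be ordered so that every ball is an interval. A space with at most $n$ points has fewer than $2n$ balls and fewer than $n$ positive distances.

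When $|X|=|Y|$ and the measures are uniform, we work with the doubly stochastic matrix $P=|X|\pi$ and write

$$
\operatorname{cost}_p(P)=\sum|d_X(x,x')-d_Y(y,y')|^pP_{xy}P_{x'y'},\qquad P(A\times B)=\sum_{x\in A,\,y\in B}P_{xy}.
$$

Bijections are identified with permutation matrices. The following concavity argument is well known for $p=2$; see, e.g., [SVP20].

**Lemma 2.1.** *For ultrametric spaces of equal size and $1\le p<\infty$, the minimum of $\operatorname{cost}_p$ is attained at a bijection.*

*Proof.* Let $0=a_0<\dots<a_k$ list the distances in both spaces, and put $\phi_{ij}=|a_i-a_j|^p$. By convexity of $|\cdot|^p$,

$$
\omega_{uv}:=\phi_{u+1,v}+\phi_{u,v+1}-\phi_{uv}-\phi_{u+1,v+1}\ge0 .
$$

Telescoping gives $\phi_{ij}=\phi_{ik}+\phi_{kj}-\sum_{i\le u<k,\ j\le v<k}\omega_{uv}$. On doubly stochastic matrices it follows that

$$
\operatorname{cost}_p(P)=\text{constant}-\sum_{u,v}\omega_{uv}\sum_{A,B}P(A\times B)^2,
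$$

where $A$ and $B$ range over the balls of radii $a_u$ and $a_v$. This function is concave, so Birkhoff's theorem gives the claim. ∎

## 3 A Lower Bound on the Ratio

This section proves the following bound.

**Theorem 3.1.** *For all $n\ge2$, $1\le r\le n$ and $1\le p\le\infty$, one has $R_p(n,r)\ge c\,(n/r)^{1-1/p}$.*

Changing one distance by $\ell$ costs $\ell^p$. Shifting a chain of $\ell$ nearly identical subtrees by one step has the same net effect and costs only $O(\ell)$. We build chains that change several distances together, so that a cheap bijection must solve a linear system over the integers. We first choose a system that the hierarchy wrongly accepts.

**Theorem 3.2** ([Gri01, Sch08]). *There are constants $\gamma\in\mathbb N$ and $c_0>0$ with the following property. Draw $\gamma N$ independent uniformly random linear equations over $\mathbb F_2$, each on three of $N$ variables. With probability tending to one:*

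1. *Every assignment violates at least a third of the equations.*
2. *There is a linear functional on the real functions on $\{0,1\}^N$ of degree at most $c_0N$ with $\tilde{\mathbb E}1=1$, with $\tilde{\mathbb E}f^2\ge0$ for $\deg f\le c_0N/2$, and with $\tilde{\mathbb E}[f\cdot\mathbf 1_{Q\text{ is violated}}]=0$ for every equation $Q$ and $\deg f\le c_0N-3$.*

**Lemma 3.3.** *There is a constant $k_0$ such that, for every $r\ge1$, there are a set $E$ of $m=\Theta(r)$ elements and a family $\mathcal S$ of $O(m)$ non-empty subsets of size at most $k_0$ with the following properties.*

1. *For every $\zeta\in\mathbb Z^{\mathcal S}$, at least $cm$ elements $e$ have $\sum_{S\ni e}\zeta_S\ne1$.*
2. *There is a linear functional on polynomials of degree at most $4r$ in $(z_S)_{S\in\mathcal S}$ that has $\tilde{\mathbb E}1=1$, is non-negative on squares, and vanishes on the multiples of $z_S^2-z_S$ and of $\sum_{S\ni e}z_S-1$.*

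*Proof.* Apply Theorem 3.2 with $N$ a large constant multiple of $r$. An equation shares a variable with at most $9\gamma$ others on average. Delete those that share a variable with more than $360\gamma$ others. By Markov's inequality, applied twice, at most a twelfth of the equations are deleted with probability at least $0.7$. We thus obtain a system of bounded degree that has the functional of Theorem 3.2, and in which every assignment violates at least $\gamma N/4$ equations.

Let $E$ consist of the equations $Q$ and the triples $(Q,Q',v)$ in which $Q\neq Q'$ share the variable $v$. For each satisfying assignment $a$ of the three variables of $Q$, put

$$
S(Q,a)=\{Q\}\cup\{(Q,Q',v):a_v=1\}\cup\{(Q',Q,v):a_v=0\}.
$$

Let $\mathcal S$ be the family of distinct sets of this form.

[Property 2]: Let $z_S$ be the indicator that the variables of $Q$ take a satisfying value $a$ with $S(Q,a)=S$. This is a Boolean function of three variables. Each identity $\sum_{S\ni e}z_S=1$ holds whenever the one or two equations named in $e$ hold. The functional of Theorem 3.2 therefore has the required properties once $c_0N\ge12r+O(1)$.

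[Property 1]: Choose one representation $(Q,a)$ of each $S$. Let $\xi_Q\in\mathbb F_2^3$ be the sum of $\zeta_Sa$ over the sets $S\ni Q$. Call $Q$ *good* if the constraints for $Q$ and for all triples $(Q,\cdot,\cdot)$ hold.

If $Q$ is good, then $\xi_Q$ is an affine combination of solutions of $Q$, so it solves $Q$. If $Q$ and $Q'$ are good and share $v$, the constraints for $Q'$ and $(Q,Q',v)$ give $\xi_Q(v)=\xi_{Q'}(v)$. Hence one assignment satisfies all good equations, and at least $\gamma N/4$ equations are not good. Each of these accounts for a different violated constraint. ∎

*Proof of Theorem 3.1.* We construct one pair of spaces that works for all finite $p$. The case $p=\infty$ then follows by taking limits.

[The spaces]: Take $E=\{1,\dots,m\}$ and $\mathcal S$ from Lemma 3.3. Let $\ell$ be an odd positive integer and put $H=2\ell(m+1)$.

An *item* of type $e\in E$ and position $i\in\{0,\dots,\ell\}$ is a pair of points at distance $2\ell e+i$. An *$S$-bundle* with parameters $(i,u)\in\{0,\dots,\ell\}^2$ consists of one item of position $i$ for each type in $S$. Points in different items of the bundle are at distance $H+\ell-u$. Let $T_S(0),\dots,T_S(3\ell)$ be the $S$-bundles whose parameters follow, in unit steps, the path

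$$
(0,0)\to(0,\ell)\to(\ell,\ell)\to(\ell,0).
$$

Both $X$ and $Y$ contain a copy of $T_S(j)$ for all $S\in\mathcal S$ and $0<j<3\ell$. In addition, $X$ contains one *loose* item of each type at position $0$, and $Y$ contains one loose item of each type at position $\ell$. All remaining distances equal $H+\ell$.

Both spaces are ultrametric, and they have the same size, at most $Cr\ell$. The loose items with types in $S$ form a copy of $T_S(0)$ in $X$ and a copy of $T_S(3\ell)$ in $Y$.

[Upper bounding the relaxation]: Let $U_S$ be the partial permutation matrix that maps $T_S(j)\subset X$ to $T_S(j+1)\subset Y$, item by item, for all $0\le j<3\ell$. Let $I_S$ map $T_S(j)$ identically to its copy for all $0<j<3\ell$. Substitute

$$
P=\sum_{S\in\mathcal S}\big(z_SU_S+(1-z_S)I_S\big)
$$

into the functional of Lemma 3.3.

Each row and column sum is either $1$ or $\sum_{S\ni e}z_S$, so (M1) holds. Each entry is $0$, $z_S$ or $1-z_S$. Therefore $\tilde{\mathbb E}[Mq^2]=\tilde{\mathbb E}[(Mq)^2]\ge0$, which is (M2).

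We have $\tilde{\mathbb E}[z_S(1-z_S)]=0$. Multiplying the constraint for $e$ by $z_S$ shows that $\tilde{\mathbb E}[z_Sz_{S'}]=0$ for distinct sets containing $e$.

Now take two entries of $P$ whose product has non-zero value. If they come from the same step $T_S(j)\to T_S(j+1)$, their distortion is at most 1. If they come from the same bundle under $I_S$, it is zero. In all other cases both distances equal $H+\ell$. Consequently

$$
\tilde{\mathbb E}\operatorname{cost}_p\le3\ell\,|\mathcal S|\,(2k_0)^2\le Cm\ell. \tag{2}
$$

[Lower bounding the distance]: Let $\sigma:X\to Y$ be a bijection. Call a pair of points of $X$ *bad* if $\sigma$ changes its distance by at least $\ell/2$. Call a type $e$ *spoiled* if a bad pair meets the loose item of type $e$, or meets a bundle $T_S(j)$ with $e\in S$ and $0<j<3\ell$. One bad pair spoils at most $2k_0$ types.

Call positions below $\ell/2$ *left*, and the others *right*. Let $\zeta_S$ be the number of left $S$-bundles that $\sigma$ maps onto right $S$-bundles, minus the number mapped in the opposite direction. Only the bundles with $0<j<3\ell$ are counted. We claim that

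$$
\sum_{S\ni e}\zeta_S=1\quad\text{for every unspoiled type }e.
$$

The diameter of an item of type $e$ differs by at least $\ell$ from the distance of any pair that is not such an item. So $\sigma$ maps the items of type $e$ bijectively to items of type $e$, and changes their positions by less than $\ell/2$. The space $X$ has one more left item of this type than $Y$. The net number crossing from left to right is therefore 1.

A crossing item and its image both have positions strictly between $0$ and $\ell$. Each thus lies in a bundle that has diameter at most $H$ and is at distance $H+\ell$ from all other points. No bad pair meets the first bundle. Hence $\sigma$ maps it onto the second and preserves the types of its items, so both are $S$-bundles for the same $S\ni e$. Conversely, a bundle counted in $\zeta_S$ with $S\ni e$ carries its item of type $e$ across. This proves the claim.

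By Lemma 3.3, at least $cm$ types are spoiled. It follows that

$$
\operatorname{cost}_p(\sigma)\ge cm(\ell/2)^p. \tag{3}
$$

[Conclusion]: Lemma 2.1, (2) and (3) give $\Delta_p/\Delta_{p,r}\ge c\ell^{1-1/p}$. Take the largest odd $\ell\le n/(Cr)$. If there is none, the theorem follows from $R_p\ge1$. ∎

*Remark.* The functional also satisfies the equations $P_{xy}^2=P_{xy}$. The lower bound therefore holds for the stronger SOS hierarchy of the quadratic assignment problem.

## 4 Rounding Analysis

We now show that the examples of Section 3 are essentially the worst possible.

**Theorem 4.1.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $\log^2n\le r\le n$ and $1\le p\le\infty$,*

$$
R_p(n,r)\le(n/r)^{1-1/p}(\log r)^{C\log n/\log r}.
$$

Section 4.1 rounds an auxiliary objective that is subadditive under composition of bijections. Section 4.2 reduces $\operatorname{cost}_p$, which is not subadditive for $p>1$, to that objective. The factor $(n/r)^{1-1/p}$ arises in the reduction.

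### 4.1 Laminar instances

A *laminar instance* on two finite sets $X,Y$ of equal size consists of the following data.

- There are finitely many *colours* $t$, with weights $g_t>0$. Each colour has a family of disjoint non-empty subsets of $X$ and of $Y$, called its *classes*. Any two classes, of any colours, are nested or disjoint.
- There is a symmetric function $\rho\ge0$ on pairs of points of $X\sqcup Y$ that vanishes on the diagonal. It satisfies $\rho(u,w)\le\rho(u,v)+\rho(v,w)$ whenever $v$ lies in a class.

Write $u\sim_tu'$ if $u$ and $u'$ lie in one class of colour $t$. We then call the ordered triple $(t,u,u')$ a *bond* of weight $g_t$. The case $u=u'$ is included. The objective is

$$
\operatorname{val}(P)=\sum_{x,y}\rho(x,y)P_{xy}+\sum_tg_t\sum_{x,y,x',y'}\big|\mathbf 1[x\sim_tx']-\mathbf 1[y\sim_ty']\big|P_{xy}P_{x'y'} .
$$

The second term is the weight of the bonds of $X$ that $P$ *breaks*, plus the corresponding weight for $Y$. The difference of these two weights does not depend on $P$: it is the total bond weight of $X$ minus that of $Y$.

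Let $\alpha$ and $\beta$ be the sizes of the classes of colour $t$ containing $x$ and $y$, or zero when there is no such class. For a positive functional, (M1) gives

$$
\sum_{x',y'}\big|\mathbf 1[x\sim_tx']-\mathbf 1[y\sim_ty']\big|\,\tilde{\mathbb E}[P_{xy}P_{x'y'}]\ \ge\ |\alpha-\beta|\,\tilde{\mathbb E}P_{xy}. \tag{4}
$$

Let $\kappa(s,d)\in[1,\infty]$ be the least number with the following property. For every laminar instance whose classes have size less than $s$, and every positive functional of degree $d$, some bijection $\sigma$ has $\operatorname{val}(\sigma)\le\kappa(s,d)\,\tilde{\mathbb E}\operatorname{val}$.

We have $\kappa(2,2)=1$. Indeed, when all classes are singletons, the value of a bijection is linear, with coefficients $\rho(x,y)+\sum_tg_t|\alpha-\beta|$. So it suffices to use (4) and apply Birkhoff's theorem to $\tilde{\mathbb E}P$.

**Proposition 4.2.** *Let $s$ be even, let $d\ge2$, and let $T\ge2$ be a power of two. Then*

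$$
\kappa(Ts,\ d+4T+2)\le700\,\kappa(s,d)\log T.
$$

The proof uses two lemmas. The first handles instances with few points.

**Lemma 4.3.** *Let $s,d,T$ be as above and let $|X|\le2Ts$. Suppose that every colour is either* small*, with all classes of size less than $s$, or* large*, with all classes of size at least $s/2$. Given a positive functional of degree $d+4T$, some bijection has $\operatorname{val}(\sigma)\le9\kappa(s,d)\,\tilde{\mathbb E}\operatorname{val}$.*

*Proof.* Put $a=s/2$ and order $X$ so that classes are intervals. Take the points $x_i$ in a uniformly random residue class modulo $a$. There are at most $4T$ of them. Draw partners $y_i$.

Put $\chi_{it}(x)=\mathbf 1[x\sim_tx_i]$ and $\chi_{it}(y)=\mathbf 1[y\sim_ty_i]$. Delete the large colours, and add to $\rho$ the pseudo-metric

$$
\rho'(u,v)=a\sum_i\sum_{t\text{ large}}g_t\,|\chi_{it}(u)-\chi_{it}(v)| .
$$

Each point is selected with probability $1/a$. So the average value of the added term equals the value of the deleted terms. For some outcome we therefore obtain a bijection $\sigma$ whose value in the new instance is at most $\kappa(s,d)\tilde{\mathbb E}\operatorname{val}$.

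Let $A\subset X$ be a class of a large colour $t$. It contains at least $|A|/(2a)$ selected points. If $x_i\in A$ and $\sigma$ breaks a bond $(t,x,x')$ in $A$, then $\sigma x\not\sim_ty_i$ or $\sigma x'\not\sim_ty_i$. Averaging over these $i$, the number of such broken bonds is at most

$$
4a\sum_{i:\,x_i\in A}\#\{x\in A:\sigma x\not\sim_ty_i\}.
$$

Thus the large-colour bonds broken in $X$ weigh at most $4\sum_x\rho'(x,\sigma x)$. The corresponding weight in $Y$ differs from that in $X$ by a constant whose absolute value is at most $\tilde{\mathbb E}\operatorname{val}$. Hence $\operatorname{val}(\sigma)\le(8\kappa(s,d)+1)\tilde{\mathbb E}\operatorname{val}$. ∎

The second lemma removes a common part from the two sides.

**Lemma 4.4.** *Consider a laminar instance on $X\sqcup Z$ and $Y\sqcup Z$ in which every class lies within $X$, $Y$ or $Z$. Suppose that the two copies of $Z$ carry the same classes and the same values of $\rho$, and that $\rho$ satisfies the triangle inequality through every point of $Z$. For every bijection $\varphi:X\sqcup Z\to Y\sqcup Z$, there is a bijection $\sigma:X\to Y$ with $\operatorname{val}(\sigma)\le\operatorname{val}(\varphi)$.*

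*Proof.* Let $\sigma x$ be the first of $\varphi x,\varphi^2x,\dots$ that lies in $Y$. These paths are finite and disjoint, so $\sigma$ is a bijection. The triangle inequality along each path bounds the linear term.

Suppose that $\sigma$ breaks a bond $(t,x,x')$. Follow the two paths simultaneously. As long as the current images form a bond of colour $t$, they are both in $Z$ or both in $Y$. They cannot reach $Y$ as such a bond, so $\varphi$ breaks a bond of colour $t$ on the way. Since the paths are disjoint, that bond determines $(t,x,x')$. The same argument applies to $\sigma^{-1}$. ∎

*Proof of Proposition 4.2.* Write $\kappa=\kappa(s,d)$ and $\tau=\log T$. Take an instance with classes of size less than $Ts$, and a positive functional of degree $d+4T+2$. We write $f\preceq f'$ if $f'-f$ agrees, modulo the marginal equations, with a polynomial of degree at most four that has non-negative coefficients.

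[Separating the sizes]: Put $s_j=2^{j+\theta-1}s$, with $\theta$ uniform in $[0,1)$. A class has *scale* $0$ if its size is at most $s_0$, and scale $j\ge1$ if its size lies in $(s_{j-1},s_j]$. All scales are at most $\tau+1$. Split each colour into one colour per scale, keeping its weight. This cannot decrease the value of a bijection.

Fix $t,x,y$, and suppose that $\alpha,\beta>0$ in (4). The two classes receive different scales with probability at most $|\log(\alpha/\beta)|$. In that event the relaxed value increases by at most $2g_t\min(\alpha,\beta)\tilde{\mathbb E}P_{xy}$. The average increase is therefore at most $3g_t|\alpha-\beta|\tilde{\mathbb E}P_{xy}$. By (4), we can fix $\theta$ so that the new relaxed value $\delta$ is at most four times the old one.

Let $\operatorname{val}_j$ retain $\rho$ and the colours of scale at most $j$. There is a bijection $\sigma_0$ with $\operatorname{val}_0(\sigma_0)\le\kappa\delta$. We shall construct bijections satisfying

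$$
\operatorname{val}_j(\sigma_j)\le\operatorname{val}_{j-1}(\sigma_{j-1})+87\kappa\delta\qquad(1\le j\le\tau+1). \tag{5}
$$

This suffices, since $4(1+87(\tau+1))\le700\tau$.

[A fractional matching at scale $j$]: Call the maximal classes of scale $j$ *units*. We write $A$ for units in $X$ and $B$ for units in $Y$. A class of scale $j$ fills more than half of its unit. So the classes of scale $j$ within a unit form a chain.

For a colour $t$ of scale $j$, let $A_t$ be its class in $A$, possibly empty, and define $B_t$ likewise. Summing over these colours, set

$$
W_A=\sum_tg_t|A_t|^2,\qquad G_{AB}=\sum_tg_tP(A_t\times B_t)^2,\qquad b_A=W_A-\sum_BG_{AB}.
$$

Define $W_B$ and $b_B$ symmetrically. Then $b_A\succeq0$ is the weight of the broken bonds of scale $j$ in $A$, and $\sum_A\tilde{\mathbb E}b_A+\sum_B\tilde{\mathbb E}b_B\le\delta$.

We have $G_{AB}\preceq\sum_tg_t|A_t|P(A_t\times B)$. The chain property gives

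$$
\sum_{B\ne B'}G_{AB}G_{AB'}\preceq2\sum_{\emptyset\ne A_t\subseteq A_{t'}}g_tg_{t'}|A_t||A_{t'}|\sum_{B\ne B'}P(A_{t'}\times B)P(A_{t'}\times B')\preceq4W_Ab_A .
$$

The last step uses $|A_{t'}|\le2|A_t|$, and the fact that a bond sent to two different units is broken. Since $W_A-G_{AB}=b_A+\sum_{B'\ne B}G_{AB'}$, we obtain

$$
\sum_BG_{AB}(W_A-G_{AB})\preceq5W_Ab_A. \tag{6}
$$

Put

$$
m_{AB}=\frac{\tilde{\mathbb E}G_{AB}}{\max(W_A,W_B)},\qquad F_{AB}=W_A+W_B-2G_{AB}.
$$

When $m_{AB}>0$, let $\tilde{\mathbb E}_{AB}$ be the reweighting by $G_{AB}$. Sums involving $\tilde{\mathbb E}_{AB}$ run over these pairs. By (6) and its symmetric version,

$$
\sum_{A,B}m_{AB}\,\tilde{\mathbb E}_{AB}F_{AB}\le5\delta. \tag{7}
$$

The row and column sums of $(m_{AB})$ are at most one. Hence there is a random partial matching of units that contains $(A,B)$ with probability $m_{AB}$. The expected total weight $W$ of the unmatched units is

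$$
\sum_A\tilde{\mathbb E}b_A+\sum_B\tilde{\mathbb E}b_B+\sum_{A,B}m_{AB}|W_A-W_B|\le6\delta, \tag{8}
$$

by (7) and the relation $|W_A-W_B|\preceq F_{AB}$.

[Rounding a matched pair]: Let $A^*$ and $B^*$ be copies of $A$ and $B$ that inherit $\rho$ and the classes of scale less than $j$. The sets $A$ and $B$ keep their classes of scale at most $j$. Consider the instance on $A\sqcup B^*$ and $B\sqcup A^*$. For $x\in A$ and $y\in B$, put

$$
P'_{xy}=P'_{y^*x^*}=P_{xy},\qquad P'_{xx^*}=\sum_{y'\notin B}P_{xy'},\qquad P'_{y^*y}=\sum_{x'\notin A}P_{x'y},
$$

and let all other entries vanish. The matrix $P'$ satisfies the marginal equations. So $\tilde{\mathbb E}_{AB}$ induces a positive functional of degree $d+4T$ for this instance.

The colours of scale $j$ contribute $F_{AB}$ to $\operatorname{val}(P')$. To bound the other terms, let $\varepsilon_A$ be $\sum_{x\in A,\,y\in Y}\rho(x,y)P_{xy}$ plus the weight of the lower-scale bonds in $A$ that $P$ breaks. Define $\varepsilon_B$ symmetrically.

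A lower-scale class that meets a unit is contained in it. Consider a lower-scale bond in $A$. If both ends go to $A^*$, it is preserved. If exactly one does, $P$ also breaks it. If neither does, $P$ and $P'$ treat it alike. The same reasoning applies to $B$, $A^*$ and $B^*$. Therefore

$$
\operatorname{val}(P')\preceq F_{AB}+2(\varepsilon_A+\varepsilon_B).
$$

Since $\sum_BG_{AB}\preceq W_A$, we have $\sum_Bm_{AB}\tilde{\mathbb E}_{AB}\varepsilon_A\le\tilde{\mathbb E}\varepsilon_A$, and similarly for $\varepsilon_B$. Also $\sum_A\tilde{\mathbb E}\varepsilon_A+\sum_B\tilde{\mathbb E}\varepsilon_B\le2\delta$. Together with (7), this gives

$$
\sum_{A,B}m_{AB}\,\tilde{\mathbb E}_{AB}\operatorname{val}(P')\le9\delta.
$$

Apply Lemma 4.3, treating scale $0$ as small and the other scales as large. We obtain bijections $\varphi_{AB}:A\sqcup B^*\to B\sqcup A^*$ with $\sum m_{AB}\operatorname{val}(\varphi_{AB})\le81\kappa\delta$. By (8), we can fix a matching for which the values of its maps $\varphi_{AB}$ and the weights of its unmatched units total at most $87\kappa\delta$.

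[Combining the bijections]: Let $U\subset X$ and $V\subset Y$ be the unions of the matched units, and put $Z=U^*\sqcup V^*$. Regard $\sigma_{j-1}$ as a bijection from $U^*\sqcup(X\setminus U)$ to $V^*\sqcup(Y\setminus V)$, where these sets carry only classes of scale less than $j$.

Its union with the maps $\varphi_{AB}$ is a bijection $X\sqcup Z\to Y\sqcup Z$. No class meets two of the pieces, so the values add. Apply Lemma 4.4 to obtain $\sigma_j$. Restoring the bonds of scale $j$ in the unmatched units costs at most their weight. This proves (5). ∎

**Corollary 4.5.** *If $n$ is sufficiently large and $\log^2n\le r\le n$, then $\kappa(n+1,r)\le(\log r)^{C\log n/\log r}$.*

*Proof.* Let $T$ be the largest power of two not exceeding $r^{1/4}$, and put $h=\lceil\log n/\log T\rceil$. Then $2T^h>n$, and $2+h(4T+2)\le r$ for large $n$. Starting from $\kappa(2,2)=1$, apply Proposition 4.2 $h$ times. This gives the bound $(700\log T)^h$. ∎

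### 4.2 Reduction to a laminar instance

We place random cuts on the distance axis at every dyadic spacing, and charge for crossing them. A small distortion that happens to cross a widely spaced cut would be charged far too much. We show that only a few points can cause this, and we spend half of the available degree on conditioning near those points.

*Proof of Theorem 4.1.* The constants will not depend on $p$, so we may assume $p<\infty$. Write $\kappa=\kappa(n+1,r)$. By homogeneity, it suffices to start from a level-$r$ functional with $\tilde{\mathbb E}\operatorname{cost}_p\le1$ and find a bijection with

$$
\operatorname{cost}_p(\sigma)^{1/p}\le C\kappa\,(n/r)^{1-1/p}\log^5n. \tag{9}
$$

The theorem then follows from Corollary 4.5 and the inequality $\log n\le(\log r)^{\log n/\log r}$.

We may also assume that all distances are at most $2n^3$. To see this, list the distances of both spaces, including zero, and shorten to $n^2$ every longer gap between consecutive values. The spaces remain ultrametric, and the relaxed cost does not increase. For large $n$ the right side of (9) is less than $n^2$. A bijection satisfying (9) thus moves no distance across a shortened gap, and it has the same cost in the original spaces.

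[Cuts and terminals]: Put $K=C_1n\log^3n/r$, where $C_1$ is a large constant. For each spacing $\Lambda=2^jn^{-2}\le2n^3$ with $j\ge0$, put $\lambda=\Lambda/K$ and shift the grid $\Lambda\mathbb Z$ uniformly at random. Its points in $(\lambda,2n^3]$ are *cuts*. Such a cut $t$ has weight $g_t=\Lambda^p$, width $\lambda_t=\lambda$, and *band* $[t-\lambda_t,t+\lambda_t]$. There are $O(\log n)$ spacings.

If $0\le a<b\le2n^3$ and $b-a\ge8n^{-2}$, then some cut satisfies

$$
a\le t,\qquad t+\lambda_t\le\frac{a+b}2,\qquad g_t\ge\Big(\frac{b-a}{16}\Big)^p. \tag{10}
$$

Indeed, take $(b-a)/16<\Lambda\le(b-a)/8$ and $t\in(a+\Lambda,a+2\Lambda]$.

In each tree of balls, choose a largest child of every internal node, and call the other children *light*. A point is a *terminal* if it lies in a light child of a ball whose diameter belongs to a band. Every point lies in at most $\log n$ light children. The expected number of terminals is therefore $O(n\log^2n/K)$.

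In either space, the following two facts hold.

- **(T1)** The distance between two non-terminals lies in no band. Indeed, zero lies in no band, and two distinct points lie in different children of the smallest ball containing them. One of these children is light.
- **(T2)** The distances from any point $u$ to non-terminals take at most one value in each band. This follows from (T1), since $d(u,v)<d(u,v')$ implies $d(v,v')=d(u,v')$.

For pairs $e=(x,y)$ and $e'=(x',y')$, put $a=d_X(x,x')$ and $b=d_Y(y,y')$. Let $\Phi(e,e')$ be the total weight of the cuts $t$ such that $|a-b|\ge\lambda_t/6$ and the band of $t$ meets the closed interval between $a$ and $b$. Its expectation is at most

$$
\sum_{\Lambda\le6K|a-b|}\Lambda^p\,\frac{|a-b|+2\Lambda/K}{\Lambda}\ \le\ C^pK^{p-1}|a-b|^p\log n .
$$

By Markov's inequality, we can fix the shifts so that there are $O(n\log^2n/K)$ terminals and

$$
\eta:=\sum_{e,e'}\Phi(e,e')\,\tilde{\mathbb E}[P_eP_{e'}]\le C^pK^{p-1}\log n. \tag{11}
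$$

[Pivots]: Order each space so that balls are intervals. For each power of two $w\le n$, choose a uniformly random residue class modulo $w$. Each of its members that is fewer than $w$ places from a terminal becomes a *pivot* of weight $w$.

Every ball containing a terminal then contains a pivot whose weight exceeds half the size of the ball. The weights $w_i$ of all pivots sum to $O(n\log n)$. There are $O(\log n)$ pivots per terminal, hence at most $r$ in all if $C_1$ is large.

Draw partners for the pivots. This gives pairs $e_i=(x_i,y_i)$ and a positive functional $\tilde{\mathbb E}'$ of degree at least $r$. A point is a pivot of weight $w$ with probability at most $1/w$. Hence, for any fixed function $\Psi\ge0$, averaging over residues and partners gives

$$
\mathbb E\sum_iw_i\sum_e\Psi(e_i,e)\,\tilde{\mathbb E}'P_e\ \le\ C\log n\sum_{e,e'}\Psi(e',e)\,\tilde{\mathbb E}[P_{e'}P_e]. \tag{12}
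$$

Put $f_i(x)=d_X(x,x_i)$ and $f_i(y)=d_Y(y,y_i)$. By (T2), the values of $f_i$ on non-terminals include at most two points of each band. So for every cut $t$ we can choose $t_i\in\{t,\ t+\lambda_t/3,\ t+2\lambda_t/3\}$ such that

$$
|f_i(u)-t_i|\ge\lambda_t/6\quad\text{for every non-terminal }u. \tag{13}
$$

[The laminar instance]: Define

$$
\rho_0(u,v)=\sum_iw_i|f_i(u)-f_i(v)|^p,\qquad
\rho_1(u,v)=\sum_iw_i\sum_tg_t\big|\mathbf 1[f_i(u)\le t_i]-\mathbf 1[f_i(v)\le t_i]\big|.
$$

Let $\rho=\min(\rho_0,\rho_1)$ on pairs of terminals, and $\rho=\rho_1$ on all other pairs. Since $\rho_1$ is a pseudo-metric, $\rho$ satisfies the triangle inequality through every non-terminal.

Choose $\vartheta$ uniformly in $[1,2]$. For a cut $t$, say that a ball $B$ of radius $t$ is *covered* by the pivot $i$ if

$$
|B|\le2^{\vartheta}w_i\qquad\text{and}\qquad f_i\le t_i\ \text{ on }B.
$$

Since $t_i\ge t$, the second condition holds on all of $B$ as soon as it holds at one point.

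The colours of our instance are the cuts. The classes of colour $t$ are the uncovered balls of radius $t$. Every ball containing a terminal is covered, so classes contain no terminals and this is a laminar instance.

[Upper bounding the relaxed value]: If $e=(x,y)$ has a non-terminal end, then (13) gives $\rho(x,y)\le\sum_iw_i\Phi(e_i,e)$. Otherwise $\rho(x,y)\le\rho_0(x,y)$. By (12), the linear part of $\tilde{\mathbb E}'\operatorname{val}$ is at most $C(\eta+1)\log n$ on average.

Now consider a bond $(t,x,x')$ in a class $A$, and pairs $e=(x,y)$ and $e'=(x',y')$. Let $B$ be the ball of radius $t$ around $y$. If the bond is broken, one of three cases occurs.

1. *The point $y'$ is outside $B$.* By (T1), $d_X(x,x')<t-\lambda_t$, while $d_Y(y,y')>t$. So $t$ is counted in $\Phi(e,e')$. These terms total at most $\eta$ on average.

2. *The point $y'$ is in $B$, and $B$ is covered by a pivot $i$ with $f_i(x)>t_i$.* By (13), $t$ is counted in $\Phi(e_i,e)$. The sum of $\tilde{\mathbb E}'[P_eP_{e'}]$ over these $e'$ is at most $|B|\tilde{\mathbb E}'P_e\le4w_i\tilde{\mathbb E}'P_e$. By (12), these terms total at most $C\eta\log n$ on average.

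3. *The point $y'$ is in $B$, and $B$ is covered by a pivot $i$ with $f_i(x)\le t_i$.* Since $A$ is uncovered, $|B|\le2^\vartheta w_i<|A|$. To average over $\vartheta$, fix any $t$ and $e$ for which the ball $A$ of radius $t$ around $x$ contains no terminal and $|A|>|B|$. The weights are powers of two, so this case has probability at most $\log(|A|/|B|)\le2(|A|-|B|)/|B|$. Its average contribution is therefore at most
$$
2g_t(|A|-|B|)\,\tilde{\mathbb E}'P_e\ \le\ 2g_t\sum_{x'\in A,\ y'\notin B}\tilde{\mathbb E}'[P_eP_{x'y'}].
$$
As in case 1, $t$ is counted in $\Phi$ for every pair on the right. These terms total at most $2\eta$ on average.

The bonds of $Y$ are treated symmetrically. By (11) and the definition of $\kappa$, some outcome admits a bijection with

$$
\operatorname{val}(\sigma)\le C^p\kappa K^{p-1}\log^2n. \tag{14}
$$

[Upper bounding the true cost]: Applying (10) to each coordinate $f_i$ gives $\rho_0\le16^p\rho+(8n^{-2})^p\sum_iw_i$. Hence

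$$
\sum_x\rho_0(x,\sigma x)\le C^p(\operatorname{val}(\sigma)+\log n). \tag{15}
$$

Pairs distorted by less than $8n^{-2}$ contribute at most $8^p$ to $\operatorname{cost}_p(\sigma)$. Take any other pair, and put $a=d_X(x,x')$ and $b=d_Y(\sigma x,\sigma x')$. We treat the pairs with $a<b$, since the others are symmetric. Choose $t$ as in (10), and let $A$ be the ball of radius $t$ containing $x$ and $x'$.

If $A$ is uncovered, then $\sigma$ breaks the bond $(t,x,x')$. Such pairs contribute at most $16^p\operatorname{val}(\sigma)$.

If $A$ is covered by $i$, then $f_i(x)$ and $f_i(x')$ are at most $(a+b)/2$. The ultrametric inequality gives $\max\{f_i(\sigma x),f_i(\sigma x')\}\ge b$. So some $u\in\{x,x'\}$ has

$$
|f_i(u)-f_i(\sigma u)|\ge(b-a)/2.
$$

Charge the pair to $(i,u)$. Its other point lies in the largest ball around $u$ of size at most $4w_i$. Thus at most $8w_i$ ordered pairs are charged to $(i,u)$, and all such pairs contribute at most $8\cdot2^p\sum_x\rho_0(x,\sigma x)$.

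[Conclusion]: By (14) and (15), $\operatorname{cost}_p(\sigma)\le C^p\kappa K^{p-1}\log^2n$. Taking $p$-th roots and substituting the value of $K$ gives (9). ∎

## 5 Metric Properties

For $p=\infty$, a single grid of cuts suffices. The argument then loses no logarithms, works at every level, and allows arbitrary weights and unequal sizes.

**Theorem 5.1.** *Let $\mathbb X$ and $\mathbb Y$ be ultrametric measure spaces with at most $n$ points each. For every $r\ge1$,*

$$
\Delta_\infty(\mathbb X,\mathbb Y)\le(1+4n/r)\,\Delta_{\infty,r}(\mathbb X,\mathbb Y).
$$

*Proof.* Fix $\varepsilon>\Delta_{\infty,r}$. The feasible set of level $r$ is compact. A limit point of optimizers as $p\to\infty$ has $\tilde{\mathbb E}[\pi_{xy}\pi_{x'y'}]=0$ whenever $|d_X(x,x')-d_Y(y,y')|>\varepsilon$.

[Conditioning]: Put $\Lambda=4n\varepsilon/r$. The *cuts* are $\theta,\theta+\Lambda,\theta+2\Lambda,\dots$, with $\theta$ uniform in $(0,\Lambda]$. Call a ball *special* if its parent has diameter in $(t,t+\varepsilon]$ for some cut $t$. The expected number of special balls is less than $4n\varepsilon/\Lambda=r$. Fix $\theta$ so that there are at most $r-1$.

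Choose a point in each special ball and draw partners. Call both ends of the resulting pairs $(x_i,y_i)$ *pivots*. The reweighted functional $\tilde{\mathbb E}'$ has degree at least two. Let $\bar\pi=\tilde{\mathbb E}'\pi$. Every $(x,y)$ in the support of this coupling satisfies

$$
|d_X(x,x_i)-d_Y(y,y_i)|\le\varepsilon\quad\text{for all }i. \tag{16}
$$

For such a pair, $\pi^{xy}:=\tilde{\mathbb E}'[\pi_{xy}\pi]/\bar\pi_{xy}$ is also a coupling. Its support lies in that of $\bar\pi$, and consists of pairs with distortion at most $\varepsilon$ relative to $(x,y)$.

[Free balls]: Call a ball *free* if its radius is a cut $t$ and it contains no pivot. We regard the radius as part of the ball's data. A free ball is not special, so no point lies at distance in $(t,t+\varepsilon]$ from its centre. Thus, for $(x,y)$ satisfying (16), the ball of radius $t$ around $x$ is free exactly when the one around $y$ is.

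Call free balls $A\subset X$ and $B\subset Y$ of the same radius *linked* if $\bar\pi_{xy}>0$ for some $(x,y)\in A\times B$. The same gap in the distances shows that $\pi^{xy}$ carries $A$ exactly onto $B$. In particular, linked balls have equal mass.

We will use the following consequence twice. Suppose that a coupling $\nu$ carries one disjoint union of free balls onto another, and joins only linked balls. Then the matrix $\nu(A\times B)/\mu_X(A)$ is doubly stochastic. So the balls can be perfectly matched in linked pairs.

We claim that the measures on two linked balls have a coupling with distortion at most $\Lambda$ on its support. The proof is by induction on the radius $t$. At the smallest cut, any coupling will do. Otherwise, use $\pi^{xy}$ to match their sub-balls of radius $t-\Lambda$ in linked pairs, and add the couplings given by induction. Distances between different sub-balls lie in $(t-\Lambda,t]$ on both sides, which proves the claim.

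[Constructing the coupling]: If there are no pivots, then $X$ and $Y$ are linked at a large cut, and we are done. Otherwise, assign to each point the free ball of largest radius containing it, if there is one. Distinct assigned balls are disjoint, and $\bar\pi$ joins each of them only to assigned balls of the same radius.

Match these balls in linked pairs, and couple each pair using the claim. On the remaining points, keep $\bar\pi$. Distances to pivots are constant on a free ball, so the resulting coupling still satisfies (16).

Take $(x,y)$ and $(x',y')$ in its support. If they belong to the same matched pair of balls, their distortion is at most $\Lambda$. Otherwise, let $x_i$ be a pivot nearest to $x$. We have

$$
d_X(x,x_i)\le d_X(x,x')+\Lambda.
$$

Indeed, if $x$ has an assigned ball of radius $t$, then $d_X(x,x')>t$ and $d_X(x,x_i)\le t+\Lambda$. If it has none, then $d_X(x,x_i)\le\Lambda$. By the ultrametric inequality, $d_X(x',x_i)$ obeys the same bound. Now (16) gives

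$$
d_Y(y,y')\le\max\{d_Y(y,y_i),d_Y(y',y_i)\}\le d_X(x,x')+\Lambda+\varepsilon .
$$

The reverse inequality is symmetric. Hence $\Delta_\infty\le\Lambda+\varepsilon$, and we let $\varepsilon$ decrease to $\Delta_{\infty,r}$. ∎

**Corollary 5.2.** *For $n\ge2$ and $1\le r\le n$, one has $R_\infty(n,r)=\Theta(n/r)$. For all $r\ge1$ and $1\le p\le\infty$, the function $\Delta_{p,r}$ is a metric on isomorphism classes of finite ultrametric measure spaces.*

*Proof.* The first statement combines Theorems 3.1 and 5.1. For the second, $\Delta_{p,r}$ is a pseudo-metric by [TNS25, Section 5], and by passage to the limit when $p=\infty$.

Suppose that $\Delta_{p,r}=0$. If $p$ is finite, an optimal functional vanishes on every distorted pair, so $\Delta_{\infty,r}=0$ as well. Theorem 5.1 then gives $\Delta_\infty=0$, and the spaces are isomorphic [Mem11]. ∎

## 6 Conclusions and Future Directions

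On finite ultrametric spaces, the pseudo-metrics of [TNS25] are metrics from the first level on. Their accuracy nevertheless improves slowly with the level. For uniform spaces of equal size at most $n$, and $\log^2n\le r\le n$, the worst-case ratio to the GW distance is $(n/r)^{1-1/p}n^{o(1)}$.

Three questions remain. For finite $p$, our upper bound does not cover levels below $\log^2n$, non-uniform weights or unequal sizes. We have not determined the subpolynomial factor, which is the whole question when $p=1$. Finally, our examples give no bound for point clouds in a fixed Euclidean dimension, such as the three-dimensional shapes in the experiments of [TNS25].
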